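\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tbigO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof that Quantum Hamiltonian Descent\\ Solves Rotated Double Wells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
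In this paper, we give an elementary proof of the theorem of Leng, Zheng, and Wu [arXiv:2311.00811] that Quantum Hamiltonian Descent minimizes a rotated sum of $d$ double wells to precision $\delta$ with $\tbigO(d^3/\delta^2)$ queries and $\tbigO(d^4/\delta^2)$ gates. We keep their algorithm and parameters. One identity for a corrected ground state takes the place of both the adiabatic theorem and the Hamiltonian simulation theorem, and Markov's inequality takes the place of sub-Gaussian concentration. The proof includes state preparation and discretization, assumes no spectral gap, and lowers the cost to $\tbigO(d^{3/2})$ queries and $\tbigO(d^{5/2})$ gates, with only poly-logarithmic dependence on $1/\delta$.
\end{abstract}

\section{Introduction}
\textbf{Quantum Hamiltonian Descent (QHD)}, due to Leng, Hickman, Li, and Wu~\cite{qhd}, minimizes a function by using it as the potential of a quantum particle whose kinetic energy is gradually turned down. The particle can tunnel out of local minima, but running times are hard to prove. Leng, Zheng, and Wu~\cite{lzw} gave a polynomial bound for a family of instances with $2^d$ local minima. In this work, we derive their theorem from one-dimensional calculus and textbook facts about Schr\"odinger operators.

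\subsection{Problem formulation}
\begin{definition}[Wells and instances]\label{defn:well}
A non-negative $w\in C^2(\R)$ is \textbf{well-formed} if, for some constants $c,C,\rho>0$:
\begin{enumerate}
\item $w$ has a unique global minimizer $x^*$, and $w''(x^*)>0$;
\item $c|x-x^*|^4\le w(x)\le C(1+|x-x^*|^4)$ for all $x$;
\item $|w''(x)|\le\rho(1+x^2)$ for all $x$.
\end{enumerate}
The class $\mathcal C(w,d)$ consists of the functions $f(\xx)=\sum_{k=1}^d w((U\xx)_k)$ on $\R^d$ with $U$ orthogonal.
\end{definition}

These conditions are weaker than those of \cite[Definition 3]{lzw}, which also asks for a uniform spectral gap and for $|w''|\le\rho$. On the whole line the latter is incompatible with quartic growth, and \cite{lzw} imposes it only after a truncation. Condition~3 holds for every quartic polynomial, and we need it only for the cost of the circuit.

The minimizer of $f$ is $\xx^*=U^\top(x^*,\dots,x^*)$, and a point within distance $\delta$ of it is a \emph{$\delta$-approximate solution}. The matrix $U$ is unknown. A query is one use of the evaluation oracle $O_f\colon|\xx\rangle|0\rangle\mapsto|\xx\rangle|f(\xx)\rangle$ or of its inverse.

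\subsection{Main theoretical result}
\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For every $f\in\mathcal C(w,d)$, QHD with the parameters of \cite{lzw} returns a $\delta$-approximate solution with probability at least $2/3$. It can be implemented with $\tbigO(d^{3/2})$ queries and $\tbigO(d^{5/2})$ further 1- and 2-qubit gates.
\end{theorem}

The idea is as follows. In the coordinates $U\xx$ everything factors, so we may take $d=1$. Let $\phi(t)$ be the ground state, and let $M(t)$ be the Hamiltonian, suitably scaled and shifted so that $M\phi=0$. If $M\chi=\dot\phi$, then for every real $\kappa$,
\begin{align}\label{eqn:key}
-iM(\phi+i\kappa\chi)=\kappa\dot\phi .
\end{align}
Thus $M$ pushes the state $\phi+i\kappa\chi$ along the curve of ground states at speed $\kappa$. Integrating \eqref{eqn:key} shows that the Schr\"odinger dynamics follow this curve. A first-order Taylor expansion shows that alternating kinetic and potential steps follow it too.

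\subsection{Discussions on earlier work and limitations}
The proof in \cite{lzw} combines an adiabatic theorem for unbounded operators~\cite{ml}, Agmon's estimate, a tail bound for sub-Gaussian vectors~\cite{hkz}, and interaction-picture simulation~\cite{childs} supported by a bound on the growth of Sobolev norms. It also asserts that the dynamics may be confined to a cube of constant side. We keep its reduction to one dimension and use none of these other ingredients.

The closest later work is that of Herman et al.~\cite{herman}, who treat the larger class of block-separable functions, with a different schedule and on a bounded domain. They already remove the gap assumption, by non-asymptotic semiclassical analysis, and they avoid Agmon's estimate. Their running time rests on an adiabatic theorem and on the pseudo-spectral simulation theorem of~\cite{chak}. Bharadwaj, Luo, and Zhou~\cite{blz} solve the quartic instances with $w'(0)\ne0$ by a different algorithm that makes two queries; this gives no information about the QHD dynamics. They also apply product formulas to rotated square wells. Both \cite{herman} and \cite{blz} give efficient classical algorithms that exploit the structure of the instances, and we make no claim of classical hardness.

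Our tools have precedents. The vector $\chi$ is the usual first-order adiabatic correction, which goes back to Kato~\cite{kato50}. Split-step circuits are due to Wiesner and Zalka~\cite{wiesner,zalka} and were proposed for QHD in~\cite{qhd}. Burgarth et al.~\cite{burgarth} bound Trotter errors by Taylor expansion on an eigenstate, and \cite{yi,kovalsky,acb} study Trotter errors along adiabatic paths. Lemma~\ref{lem:gap} is a soft version of the one-dimensional gap bounds of Kirsch and Simon~\cite{ks}. Lee~\cite{lee} also localizes low-energy states by Markov's inequality.

There are two limitations. The constants come from a compactness argument, so their dependence on $w$ is not explicit. Also, our circuit is not a general simulator. It reproduces the QHD state, up to a global phase, because that state stays near the ground state.

\paragraph{Notation.} We write $K=-\frac12\nabla^2$ in every dimension, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm. Dots are time derivatives and primes are space derivatives. Outside Section~\ref{sec:prelim}, implied constants depend only on $w$. The notation $\tbigO$ hides powers of $\log(2d/\delta)$.

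\section{Preliminaries}\label{sec:prelim}
\subsection{Confinement and spectral gap}
Fix $b\ge1$. A continuous function $v$ on $\R$ is \emph{$b$-confining} if
\begin{align*}
\max\{0,\;y^2/b-b\}\le v(y)\le b(1+y^4).
\end{align*}
We use three qualitative facts.
\begin{itemize}
\item[(F1)] For confining $v$, the operator $K+v$ is self-adjoint on the set of $u\in L^2$ for which the distribution $(K+v)u$ lies in $L^2$. On this domain, $\langle u,(K+v)u\rangle=\frac12\|u'\|^2+\int v|u|^2$. The spectrum is discrete, and the lowest eigenvalue $E$ is simple, with a positive unit eigenfunction $\phi$ \cite[Theorems X.28, XIII.47, XIII.67]{rs}.
\item[(F2)] Let $v_t=a_1(t)g_1+a_2(t)g_2$, where $a_1,a_2$ are real analytic, $v_{t_0}$ is confining, and $|g_1|+|g_2|\le C(1+v_{t_0})$. Then $E$, $\phi$, and the inverse of $K+v_t-E$ on $\phi^\perp$ are analytic in $t$ near $t_0$ \cite[Section VII.4]{katobook}.
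\item[(F3)] Let $h(t)=a_1(t)K+a_2(t)v$, where $a_1,a_2$ are smooth and positive and $v$ is confining. For initial data in the domain of $h(0)$, the equation $i\dot\psi=h(t)\psi$ has a unique $C^1$ solution with $\psi(t)$ in the domain of $h(t)$ \cite{kisynski}.
\end{itemize}

\begin{lemma}[Uniform gap]\label{lem:gap}
Over all $b$-confining $v$, the ground energy of $K+v$ is bounded above and the spectral gap is bounded away from zero.
\end{lemma}
\begin{proof}
A fixed Gaussian trial state bounds the energy. Suppose that the gaps of $K+v_n$ tend to zero, and let $\phi_n,\xi_n$ be the first two real unit eigenfunctions. Their energies are bounded, so $\|u'\|+\|yu\|$ is bounded for $u=\phi_n,\xi_n$. By Rellich's theorem, along a subsequence they converge in $L^2$ to orthonormal functions $\phi,\xi\in H^1$. We may also assume that both eigenvalues tend to some $E$, and that $v_n\to v$ weak-$*$ in $L^\infty$ on every bounded interval.

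Then $\phi$ and $\xi$ both solve $u''=2(v-E)u$. Their Wronskian $\phi\xi'-\phi'\xi$ is constant and integrable, hence zero. So they are proportional, a contradiction.
\end{proof}

\subsection{Decay of solutions}
A family of continuous functions $u$ is \emph{tame} if, for each $k$, the quantity $\sup_y(1+|y|)^k|u(y)|$ is bounded over the family.

\begin{lemma}[Decay]\label{lem:decay}
Consider a family of equations $Mu=g$ with real $u\in L^2$, where $M=K+q$, $q=v-E$, and $v$ is $b$-confining with ground energy $E$ and ground state $\phi$. If $g$ is tame and $\langle\phi,u\rangle$ is bounded, then $u$, $u'$, and $u''$ are tame.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:gap} bounds $\|u\|$, and $\frac12\|u'\|^2\le\langle u,g\rangle+E\|u\|^2$. Hence $u$ is uniformly bounded and vanishes at infinity. By the equation, it is $C^2$.

Given $k\ge1$, choose $R\ge1$, depending only on $b$ and $k$, such that $q\ge1+k(k+1)/2$ for $|y|\ge R$. In that region $M|y|^{-k}\ge|y|^{-k}$. So, for a large enough constant $A$, the functions $z=A|y|^{-k}\pm u$ satisfy $Mz\ge0$ there and are non-negative at $|y|=R$. They vanish at infinity, and at a negative minimum we would have $Mz<0$. Therefore $z\ge0$, and $u$ is tame. It follows that $u''=2(qu-g)$ is tame, and so is $u'$, by integrating $u''$ from $\pm\infty$.
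\end{proof}

\subsection{Distance between product states}
A global phase is unobservable, so we compare nonzero vectors by
\begin{align*}
\dist(u,z)\coloneqq\min_{\alpha\in\R}\Big\|\frac{u}{\|u\|}-e^{i\alpha}\frac{z}{\|z\|}\Big\|=\sqrt{2-2r},\qquad r=\frac{|\langle u,z\rangle|}{\|u\|\|z\|}.
\end{align*}
This distance is unitarily invariant and obeys the triangle inequality. If $\|u\|,\|z\|\ge1$, it is at most $\|u-z\|$, because projection onto the unit ball is a contraction. For $u\in L^2(\R)$, put $u^U(\xx)\coloneqq\prod_{k=1}^d u((U\xx)_k)$. Since $1-r^d\le d(1-r)$,
\begin{align}\label{eqn:tensor}
\dist(u^U,z^U)\le\sqrt d\,\dist(u,z).
\end{align}

\section{Tracking the ground state}
\subsection{The length scale of the well}\label{sec:scale}
Subtracting a constant from $w$ changes only global phases, so we assume $w(x^*)=0$. With $z=x-x^*$, Definition~\ref{defn:well} then gives
\begin{align}\label{eqn:w}
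w=\Theta(z^2+z^4),\qquad w'=\bigO(|z|+|z|^3),\qquad w''=\bigO(1+z^2).
\end{align}
Indeed, $w/(z^2+z^4)$ is continuous and positive, tends to $w''(x^*)/2$ at $z=0$, and is $\Theta(1)$ at infinity.

Fix $\lambda_f\ge e$ and $t_f=\log\lambda_f$. QHD runs over $0\le t\le t_f$. We attach the interval $[-1,0]$, which will serve to prepare its initial state. For $t\ge-1$, set
\begin{gather}
\lambda=e^{2\max\{t,0\}}/\lambda_f,\qquad \ell=\min\{\lambda^{-1/3},\lambda^{-1/2}\},\qquad a=\max\{-t,0\},\notag\\
W_t(x)=(1-a)\,\lambda^2w(x)+a\,\frac{x^2}{2\ell^4}.\label{eqn:W}
\end{gather}
For $t\ge0$, the one-dimensional QHD Hamiltonian is $K/\lambda+\lambda w=(K+W_t)/\lambda$. Let $E(t)$ and $\phi(t)$ be the ground energy and ground state of $K+W_t$. Since $\phi$ is real and normalized, $\dot\phi\perp\phi$. For $t>-1$ we may therefore define a real function $\chi(t)$ by
\begin{align*}
M\coloneqq\ell^2(K+W_t-E),\qquad M\chi=\dot\phi,\qquad\chi\perp\phi ,
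\end{align*}
and \eqref{eqn:key} holds. By (F2), $\phi$ and $\chi$ are piecewise analytic on $(-1,\infty)$. The function $\phi$ is continuous, while $\dot\phi$ and $\chi$ can jump only at $t=0$. At break points we use right derivatives.

The \emph{local coordinate} at time $t_0$ is given by $x=x^*+\ell_0y$, where $\ell_0=\ell(t_0)$ is held fixed. Wave functions are multiplied by $\sqrt{\ell_0}$, so norms are unchanged. In this coordinate $\ell_0^2(K+W_t-E)$ becomes $K+q$, where
\begin{align*}
q=v-\ell_0^2E,\qquad v(y)=\ell_0^2\,W_t(x^*+\ell_0y).
\end{align*}
In particular, $M=K+q$ at $t=t_0$.

\begin{lemma}[Uniform bounds]\label{lem:uniform}
In the local coordinate at $t=t_0$, uniformly in $t_0>-1$ and $\lambda_f$, the functions $q,q',q''$ are $\bigO(1+y^4)$, and $\phi,\dot\phi,\ddot\phi,\chi,\dot\chi$ are tame together with their first two $y$-derivatives.
\end{lemma}
\begin{proof}
The potential $v$ is a convex combination of
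\begin{align*}
\lambda^2\ell^2w(x^*+\ell y)=\Theta(\lambda^2\ell^4y^2+\lambda^2\ell^6y^4)\qquad\text{and}\qquad\tfrac12(y+x^*/\ell)^2 .
\end{align*}
We chose $\ell$ so that $\max\{\lambda^2\ell^4,\lambda^2\ell^6\}=1$, and the second function occurs only when $\ell\ge1$. Hence $v$ is $b$-confining for some $b$ depending only on $w$, and $\ell_0^2E=\bigO(1)$. By \eqref{eqn:w} and \eqref{eqn:W}, the functions $v',v'',\dot v,\ddot v$ are $\bigO(1+y^4)$.

We differentiate $(K+q)\phi=0$ and $(K+q)\chi=(\ell_0/\ell)^2\dot\phi$ in $t$, as identities between distributions. At $t_0$,
\begin{gather*}
M\phi=0,\qquad M\dot\phi=-\dot q\phi,\qquad M\ddot\phi=-2\dot q\dot\phi-\ddot q\phi,\\
M\chi=\dot\phi,\qquad M\dot\chi=\ddot\phi-2(\dot\ell/\ell)\dot\phi-\dot q\chi ,
\end{gather*}
where $|\dot\ell/\ell|\le1$. The inner products of the five unknowns with $\phi$ are $1$, $0$, $-\|\dot\phi\|^2$, $0$, and $-\langle\dot\phi,\chi\rangle$. Now apply Lemma~\ref{lem:decay} to the five equations in order. The constants in $\dot q$ and $\ddot q$ are bounded by the time they are needed, since pairing the second and third equations with $\phi$ gives $\ell_0^2\dot E=\langle\phi,\dot v\phi\rangle$ and $\ell_0^2\ddot E=\langle\phi,\ddot v\phi+2\dot q\dot\phi\rangle$.
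\end{proof}

\subsection{The 1D problem}
We now use \eqref{eqn:key} twice, first for the exact dynamics and then for one step of a circuit.

\begin{lemma}[Exact dynamics]\label{lem:exact}
Let $i\epsilon\dot\psi=(K/\lambda+\lambda w)\psi$ and $\psi(0)=\phi(0)$. Then $\dist(\psi(t),\phi(t))=\bigO(\epsilon t_f)$ for $0\le t\le t_f$.
\end{lemma}
\begin{proof}
Put $\kappa(t)=\epsilon\lambda\ell^2=\epsilon\min\{1,\lambda^{1/3}\}$, so that $\kappa,|\dot\kappa|\le\epsilon$. After multiplying $\psi$ by a time-dependent phase, we have $\dot\psi=-iM\psi/\kappa$. By \eqref{eqn:key}, the vector $u=\phi+i\kappa\chi$ satisfies
\begin{align*}
\dot u=-iMu/\kappa+i\,\partial_t(\kappa\chi).
\end{align*}
As $M$ is self-adjoint, $\|\psi-u\|$ grows at rate at most $\|\partial_t(\kappa\chi)\|$. By Lemma~\ref{lem:uniform}, this rate and $\|u-\phi\|$ are both $\bigO(\epsilon)$.
\end{proof}

\begin{lemma}[One split step]\label{lem:step}
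Fix $\kappa\in(0,1]$. For $t>-1$, let $u(t)=\phi(t)+i\kappa\chi(t)$ and $s=\kappa^2\ell(t)^2$. Then
\begin{align*}
\dist\big(e^{-isW_t}e^{-isK}u(t),\;u(t+\kappa^3)\big)=
\begin{cases}\bigO(\kappa)&\text{if }t<0\le t+\kappa^3,\\ \bigO(\kappa^4)&\text{otherwise.}\end{cases}
\end{align*}
\end{lemma}
\begin{proof}
In the local coordinate at $t$, the step equals $e^{-i\tau q}e^{-i\tau K}$ up to a phase, where $\tau=\kappa^2$. Since $Ku=i\kappa\dot\phi-qu$, Lemma~\ref{lem:uniform} shows that $\|K^2u\|$, $\|qKu\|$, and $\|q^2u\|$ are $\bigO(1)$. Using $|e^{-ir}-1|\le|r|$ and $|e^{-ir}-1+ir|\le r^2/2$, and then \eqref{eqn:key}, we obtain in $L^2$
\begin{align*}
e^{-i\tau q}e^{-i\tau K}u=e^{-i\tau q}(u-i\tau Ku)+\bigO(\tau^2)=u-i\tau Mu+\bigO(\tau^2)=u+\kappa^3\dot\phi+\bigO(\kappa^4).
\end{align*}
Since $\|\ddot\phi\|$ and $\|\dot\chi\|$ are bounded, $u(t+\kappa^3)$ has the same expansion, unless $t<0\le t+\kappa^3$. In that case $u(t+\kappa^3)=u(t)+\bigO(\kappa)$, because $\|\dot\phi\|$ and $\|\chi\|$ are bounded. Finally, $\|u\|\ge1$ at all times, so these norm estimates bound $\dist$.
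\end{proof}

\subsection{Passing to high dimension}
For $f\in\mathcal C(w,d)$ and $t\ge0$, let $H(t)=K/\lambda+\lambda f$ on $L^2(\R^d)$. The Laplacian is rotation invariant, so in the coordinates $U\xx$ this operator is a sum of $d$ copies of $K/\lambda+\lambda w$, each acting on its own variable. Its ground state is $\Phi(t)\coloneqq\phi(t)^U$.

\begin{proposition}\label{prop:ddim}
There is a constant $C_w\ge1$, depending only on $w$, with the following properties.
\begin{enumerate}
\item If $i\epsilon\dot\Psi^\epsilon=H(t)\Psi^\epsilon$ and $\Psi^\epsilon(0)=\Phi(0)$, then $\dist(\Psi^\epsilon(t),\Phi(t))\le C_w\sqrt d\,\epsilon t_f$ for $0\le t\le t_f$.
\item If $X$ has density $|\Phi(t_f)|^2$, then $\mathbb E|X-\xx^*|^2\le C_wd/\lambda_f$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $\Psi^\epsilon=\psi^U$, so the first claim follows from Lemma~\ref{lem:exact} and \eqref{eqn:tensor}. In the local coordinate at $t_f$ we have $\mathbb E|X-\xx^*|^2=d\ell^2\|y\phi\|^2$, where $\ell^2=1/\lambda_f$ and $\phi$ is tame.
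\end{proof}

\section{The quantum algorithm and its complexity}
\subsection{Main result}
Algorithm~\ref{algo:qhd} is the algorithm of \cite{lzw}, with states identified up to a global phase.

\begin{algorithm}[htbp]
\caption{Quantum Hamiltonian Descent with parameters $\lambda_f,\epsilon,\eta$}\label{algo:qhd}
Set $t_f=\log\lambda_f$, $\lambda(t)=e^{2t-t_f}$, and $H(t)=K/\lambda(t)+\lambda(t)f$.\\
Start in the ground state $\Phi(0)$ of $H(0)$.\\
Simulate $i\epsilon\dot\Psi^\epsilon=H(t)\Psi^\epsilon$ to accuracy $\eta$; that is, obtain a state within distance $\eta$ of $\Psi^\epsilon(t_f)$.\\
Measure the position and return the outcome.
\end{algorithm}

\begin{theorem}\label{thm:main}
For every well-formed $w$ there are constants $\beta,\theta$ such that the following holds. Let $d\ge1$, $0<\delta\le1$, $f\in\mathcal C(w,d)$, and
\begin{align*}
\lambda_f=\frac{\beta(2d+6\log3)}{\delta^2},\qquad 0<\epsilon\le\frac1{18\sqrt d\,\theta\log\lambda_f},\qquad\eta=\frac1{18}.
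\end{align*}
Then Algorithm~\ref{algo:qhd} returns a $\delta$-approximate solution with probability at least $2/3$. It can be implemented, initial state included, with $\bigO(d^{3/2}\log^4\lambda_f)$ queries and $d^{5/2}\poly(\log\lambda_f)$ further 1- and 2-qubit gates.
\end{theorem}

The value $\epsilon=1/(18d\theta\log\lambda_f)$ used in \cite{lzw} lies in this range. Every fixed power of $\log\lambda_f$ is $\bigO(d/\delta^2)$, so our two counts are $\bigO(d^{5/2}/\delta^2)$ and $\bigO(d^{7/2}/\delta^2)$. Hence Theorem~\ref{thm:main} contains \cite[Theorem 7]{lzw}, logarithmic factors included.

\subsection{Grid and initial state}\label{sec:grid}
Let $\mu=2^{-n}$ with $n\ge1$, and tile $\R^d$ by cubic cells of side $\mu$. The box $\Omega=[-\mu^{-3},\mu^{-3})^d$ has $2^{4n+1}$ cells along each axis. We identify the basis states of $d(4n+1)$ qubits with the normalized indicators of these cells, so that the register holds a step function in $L^2(\R^d)$.

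For a potential $V$, let $\widetilde V$ take on each cell the value of $V$ at the lower corner. Let $T_k$ be the unitary on $L^2(\R^d)$ that shifts by $\mu$ along axis $k$, cyclically inside $\Omega$, and acts as the identity outside $\Omega$. Put
\begin{align*}
\widetilde K=\frac1{2\mu^2}\sum_{k=1}^d(2-T_k-T_k^{-1}).
\end{align*}
Both $\widetilde V$ and $\widetilde K$ preserve the step functions on $\Omega$.

The circuit starts from the Gaussian $G\propto e^{-x^2/(2\ell(0)^2)}$, the ground state of $K+W_{-1}$. The product $G^U$ is radial, so it does not depend on $U$. By the bounds on $\dot\phi$ and $\dot E$, both $\phi(t)$ and $E(t)$ converge as $t\downarrow-1$. The limit of $\phi(t)$ is a non-negative unit eigenfunction of $K+W_{-1}$ by (F1), so it is $G$. Thus
\begin{align}\label{eqn:gauss}
\|\phi(t)-G\|=\bigO(1+t).
\end{align}

On each axis we load the step function whose value on a cell of $[-\mu^{-3},\mu^{-3})$ is the root mean square of $G$ there. Before normalization, it is within $\mu\|G'\|+\mu^3\|xG\|\le\lambda_f^{\bigO(1)}\mu$ of $G$. It is prepared one qubit at a time, by controlled rotations whose angles are computed from the error function~\cite{zalka,gr}. Accuracy $\mu$ takes $\poly(n,\log\lambda_f)$ gates per axis and no queries.

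\subsection{Proof of Theorem~\ref{thm:main}}
The cost is polynomial in $n=\log_2(1/\mu)$, so a crude bound on the discretization error suffices. It is proved in Appendix~\ref{append:grid}.

\begin{lemma}[Grid error]\label{lem:grid}
Let $P\ge\max\{2,d\}$ and $0<s\le P$. Let $V\in C^1(\R^d)$ be real with $|\nabla V(\xx)|\le P(1+|\xx|)^3$, and let $\Xi$ be a unit vector with $\|\xx\Xi\|,\|\nabla\Xi\|\le P$. Then
\begin{align*}
\big\|\big(e^{-isV}e^{-isK}-e^{-is\widetilde V}e^{-is\widetilde K}\big)\Xi\big\|\le P^{\bigO(1)}\mu^{1/3}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\beta=18C_w$ and $\theta=2C_w$. Note that $\lambda_f\ge\max\{e,d/\delta^2\}$.

\emph{Success probability.} By Proposition~\ref{prop:ddim} and Markov's inequality,
\begin{align}\label{eqn:success}
\dist(\Psi^\epsilon(t),\Phi(t))\le\frac\eta2\quad(0\le t\le t_f),\qquad
\Pr\Big[|X-\xx^*|>\frac\delta2\Big]\le\frac{4C_wd}{\delta^2\lambda_f}\le\frac19 .
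\end{align}
So the part of $\Phi(t_f)$ outside the ball of radius $\delta/2$ about $\xx^*$ has norm at most $1/3$. For any state within $\eta$ of $\Psi^\epsilon(t_f)$, that part has norm at most $1/3+3\eta/2=5/12$. A position measurement therefore misses the ball with probability at most $(5/12)^2<1/3$.

\emph{The circuit.} For an integer $N\ge t_f$, let $\kappa=(t_f/N)^{1/3}$ and $t_j=j\kappa^3$, so that $t_N=t_f$. Let $j_0$ be the least integer with $t_{j_0}>-1$; then $j_0\ge-N$. With $a,\lambda,\ell$ evaluated at $t_j$, set
\begin{align*}
V_j(\xx)=(1-a)\lambda^2f(\xx)+a\frac{|\xx|^2}{2\ell^4},\qquad s_j=\kappa^2\ell^2,\qquad S_j=e^{-is_jV_j}e^{-is_jK}.
\end{align*}
Let $\widetilde S_j$ be the same product with $\widetilde V_j$ and $\widetilde K$. The circuit loads the discrete Gaussian $\Psi_{j_0}$ of Section~\ref{sec:grid} and computes $\Psi_{j+1}=\widetilde S_j\Psi_j$ for $j_0\le j<N$.

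\emph{Its accuracy.} We compare $\Psi_j$ with the unit vector $\Xi_j$ proportional to $(\phi(t_j)+i\kappa\chi(t_j))^U$. Since $\widetilde S_j$ is unitary,
\begin{align}\label{eqn:telescope}
\dist(\Psi_{j+1},\Xi_{j+1})\le\dist(\Psi_j,\Xi_j)+\|(\widetilde S_j-S_j)\Xi_j\|+\dist(S_j\Xi_j,\Xi_{j+1}).
\end{align}
As $V_j(\xx)=\sum_kW_{t_j}((U\xx)_k)$, the operator $S_j$ applies the step of Lemma~\ref{lem:step} to each factor of $\Xi_j$. By \eqref{eqn:tensor}, the last term of \eqref{eqn:telescope} is $\bigO(\sqrt d\,\kappa)$ for $j=-1$ and $\bigO(\sqrt d\,\kappa^4)$ for all other $j$.

For the middle term, Lemma~\ref{lem:uniform} gives $\|\xx\Xi_j\|=\bigO(\sqrt d(1+\ell))$ and $\|\nabla\Xi_j\|=\bigO(\sqrt d/\ell)$, and \eqref{eqn:w} gives $|\nabla f|=\bigO(\sqrt d+|\xx|^3)$. All of $d$, $\lambda$, $\ell$, and $1/\ell$ are at most $\lambda_f$. So Lemma~\ref{lem:grid} applies with $P=\lambda_f^{\bigO(1)}$.

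By \eqref{eqn:tensor} and \eqref{eqn:gauss}, both $\dist(\Xi_j,\phi(t_j)^U)$ and $\dist(\Xi_{j_0},G^U)$ are $\bigO(\sqrt d\,\kappa)$. We sum \eqref{eqn:telescope} over at most $2N$ steps and use $\kappa\le N\kappa^4=t_f^{4/3}N^{-1/3}$. This yields
\begin{align*}
\dist(\Psi_j,\Phi(t_j))\le\bigO\big(\sqrt d\;t_f^{4/3}N^{-1/3}\big)+N\lambda_f^{\bigO(1)}\mu^{1/3}\qquad(0\le j\le N).
\end{align*}
Choose $N=\Theta(d^{3/2}t_f^4)$, and then $n=\Theta(\log\lambda_f)$, so that the right side is at most $\eta/4$ and $\sqrt d\,\mu\le\delta/2$. We allow another $\eta/4$ for rounding in the gates. By \eqref{eqn:success}, the register is then within $\eta$ of $\Psi^\epsilon(t_j)$ for every $0\le j\le N$ and every admissible $\epsilon$. Thus the steps with $j<0$ carry out line~2, and the remaining steps carry out line~3, with total error at most $\eta$. Measuring the register amounts to measuring the position and rounding to a cell corner, which moves the outcome by at most $\delta/2$.

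\emph{Its cost.} The factor $e^{-is_j\widetilde V_j}$ is diagonal, and it takes two queries, to compute and uncompute $f$. The factor $e^{-is_j\widetilde K}$ is a product over the axes. On each axis, the quantum Fourier transform on $4n+1$ qubits diagonalizes it, with phases $s_j\mu^{-2}(1-\cos(2\pi m/2^{4n+1}))$, $0\le m<2^{4n+1}$. Computing all phases to $\bigO(n)$ bits keeps the total rounding error below $\eta/4$. So each step uses $d\poly(n)$ gates, and the whole circuit uses at most $4N$ queries and $Nd\poly(n)$ gates.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:grid}}\label{append:grid}
\begin{proof}
Define $K_\mu$ like $\widetilde K$, but with ordinary translations of $\R^d$ in place of the cyclic ones. It is the Fourier multiplier $m(\pp)=\sum_k(1-\cos\mu p_k)/\mu^2$, which satisfies $|\nabla m|\le|\pp|$ and $\big|m-|\pp|^2/2\big|\le\mu^2|\pp|^4$. Let $\Xi_r=e^{-irK_\mu}\Xi$. Multiplication by $\xx$ is differentiation in $\pp$, so
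\begin{align}\label{eqn:moment}
\|\xx\Xi_r\|\le\|\xx\Xi\|+r\|\nabla\Xi\|\le2P^2\qquad(0\le r\le s).
\end{align}
We make three replacements in turn.

First, replace $K$ by $K_\mu$. The symbols of the two exponentials differ by at most $\min\{2,s\mu^2|\pp|^4\}\le2(s\mu^2)^{1/4}|\pp|$. The error is therefore at most $2(s\mu^2)^{1/4}P$.

Second, replace $V$ by $\widetilde V$. By the gradient bound,
\begin{align*}
\big|e^{-isV}-e^{-is\widetilde V}\big|\le\min\{2,\,P^{\bigO(1)}\mu(1+|\xx|)^3\}\le P^{\bigO(1)}\mu^{1/3}(1+|\xx|).
\end{align*}
This difference acts on $\Xi_s$, so by \eqref{eqn:moment} the error is at most $P^{\bigO(1)}\mu^{1/3}$.

Third, replace $K_\mu$ by $\widetilde K$. Both operators lie between $0$ and $2d/\mu^2$, and they agree on functions supported in the ball $|\xx|\le\mu^{-3}/2$. By \eqref{eqn:moment}, the part of $\Xi_r$ outside this ball has norm at most $4P^2\mu^3$. Duhamel's formula bounds the error by
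\begin{align*}
\int_0^s\|(K_\mu-\widetilde K)\Xi_r\|\,\mathrm{d}r\le s\cdot\frac{2d}{\mu^2}\cdot4P^2\mu^3\le8P^4\mu .
\end{align*}
The three errors add up to at most $P^{\bigO(1)}\mu^{1/3}$.
\end{proof}

\end{document}
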